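# Temporal Resolution beyond the Monodic Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-Order Temporal Logic (FOTL) over the natural numbers has no effective complete proof system. Its *monodic* fragment, where temporal operators apply only to formulae with at most one free variable, does have one: Degtyarev, Fisher and Konev proved that clausal temporal resolution is complete for it, in the language without equality or function symbols. Monodicity, however, excludes even the statement that every two agents communicate infinitely often.

We show that, in the same language, the restriction can be dropped for positive occurrences of *recurrences*, the operators saying that a regular pattern appears infinitely often. These may have any number of free variables and may be nested freely with quantifiers and monodic operators. After a polynomial-time transformation, temporal resolution is sound and complete for the enlarged fragment. We also prove that the extension is optimal among monotone ω-regular future connectives. If such a connective is not a positive Boolean combination of its arguments and recurrences, then exempting it from monodicity makes satisfiability $\Sigma^1_1$-complete. The monadic and two-variable parts of the new fragment are EXPSPACE-complete, and its constant-free guarded part is decidable. These results hold over both constant and expanding domains.

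## 1 Introduction

First-Order Temporal Logic (FOTL) is a natural language for systems with an unbounded number of components, but its valid formulae are not recursively enumerable. Hodkinson, Wolter and Zakharyaschev [11] isolated the *monodic* fragment, in which each temporal subformula has at most one free variable. Without equality and function symbols this fragment is axiomatisable [17], and Degtyarev, Fisher and Konev [4] gave a complete resolution calculus for it. Their calculus has since been mechanised [14], refined into decision procedures [13] and applied to protocol verification [5].

These developments retain monodicity, as do the extensions by fixpoints [6] and by grammar operators [12]. The relaxations of monodicity known to us are limited in other ways. The extended problems of [4] apply the next-time operator to arbitrary formulae, but only within a bounded initial segment of time. The fragments of Peyras, Brunel and Chemouil [15] restrict quantifier patterns. The description logic of Artale, Lutz and Toman [1] applies modalities to binary relations, but ignores the order of time.

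We here extend the completeness theorem of [4] to a fragment that keeps all monodic formulae, and hence all of first-order logic without equality, and also contains formulae such as
$$\forall x\forall y\,\Box\Diamond(\neg\mathit{Enabled}(x,y)\lor \mathit{Taken}(x,y)).$$
Thus any monodic consequence of a monodic specification and of weak fairness assumptions on tuples of components can be proved by resolution. We then determine exactly which monotone ω-regular connectives can be exempted from monodicity in this way. Weak fairness can; strong fairness cannot.

Section 2 defines the fragment and Section 3 its normal form. In Section 4 we recall the calculus of [4], introduce a transformation called *anchoring*, and state our completeness theorem. Section 5 proves it, using the theorem of [4] for the monodic case. Section 6 contains the classification of connectives. Decidable classes are treated in Section 7 and expanding domains in Section 8, and Section 9 concludes.

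## 2 First-Order Temporal Logic

The language has predicate symbols, variables and constants, but no equality or function symbols. A *temporal structure* $\mathfrak M$ is a sequence of first-order structures $\mathfrak M_0,\mathfrak M_1,\dots$, its *worlds*, which share a domain $\Delta$ and the interpretation of the constants. A predicate is *rigid* if it has the same interpretation in all worlds.

At a moment $t$:

- $\bigcirc\phi$ holds if $\phi$ holds at $t+1$;
- $\phi\,\mathsf U\,\psi$ holds if $\psi$ holds at some $s\ge t$ and $\phi$ holds throughout $[t,s)$;
- $\phi\,\mathsf W\,\psi$ holds if $\phi\,\mathsf U\,\psi$ holds or $\phi$ holds at all $s\ge t$.

We put $\Diamond\phi=\mathbf{true}\,\mathsf U\,\phi$ and $\Box\phi=\phi\,\mathsf W\,\mathbf{false}$. A *model* of a sentence is a structure in which it holds at moment $0$.

**All formulae are in negation normal form.** We use $\alpha\Rightarrow\phi$ and $\alpha\equiv\beta$ as abbreviations, and only for first-order $\alpha,\beta$.

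Let $\Sigma_m$ be the alphabet of subsets of $\{1,\dots,m\}$. For words of equal length, finite or infinite, we write $u\le w$, and say that $w$ *dominates* $u$, if $u_i\subseteq w_i$ at every position $i$. Positions start at $0$.

**Definition 1 (Connective).** An $m$-ary *connective* is an ω-regular language $C\subseteq\Sigma_m^\omega$ that is *monotone*: $u\in C$ and $u\le w$ imply $w\in C$. The *trace* of $\phi_1,\dots,\phi_m$ from $t$, under a given assignment, is the word whose $i$-th letter is $\{j\mid \mathfrak M_{t+i}\models\phi_j\}$. The formula $C(\phi_1,\dots,\phi_m)$ holds at $t$ if this trace is in $C$.

Every propositional temporal formula in negation normal form is a connective applied to literals.

**Definition 2 (Monodic up to a Set of Connectives).** For a set $\mathcal C$ of connectives, $\mathrm{Mon}[\mathcal C]$ consists of the formulae built from literals, **true** and **false** by

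1. $\land,\lor,\forall,\exists$ and the members of $\mathcal C$, without restriction; and
2. $\bigcirc,\mathsf U,\mathsf W$, provided that the resulting formula has at most one free variable.

The *monodic* formulae are those of $\mathrm{Mon}[\emptyset]$.

**Definition 3 (Recurrence).** Let $K\subseteq\Sigma_m^+$ be regular and let $d\ge1$. A *match* in a word $w$ is an interval on which $w$ dominates a word of $K$. The *recurrence* $\mathrm{Rec}(d,K)$, of *period* $d$, consists of the infinite words in which matches start at infinitely many multiples of $d$. A formula is *r-monodic* if it belongs to $\mathrm{Mon}[\mathcal C]$, where $\mathcal C$ is the set of all recurrences.

The truth at $t$ of a recurrence of period $d$ depends only on $t\bmod d$.

The main examples are the operators $\Box\Diamond\theta$, where $\theta$ is built from propositional variables and **true** by $\land,\lor,\bigcirc,\mathsf U$. Such a $\theta$ holds exactly when some non-empty finite prefix witnesses it, and the witnessing words form a regular language $K$. So $\Box\Diamond\theta$ is $\mathrm{Rec}(1,K)$. For complexity bounds, a recurrence is written either in this form or as a nondeterministic automaton for $K$ together with $d$ in unary.

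**Example 1.** The following sentence is r-monodic:
$$\Box\forall x\forall y\,\Big(\mathit{Link}(x,y)\Rightarrow\exists z\,\Box\Diamond\big(\mathit{Send}(x,y,z)\land(\mathit{Hold}(x,y,z)\,\mathsf U\,\mathit{Ack}(y,x))\big)\Big).$$

**Example 2.** No monodic sentence in the signature $\{R\}$ is equivalent to $\forall x\forall y\,\Box\Diamond R(x,y)$. Consider structures with four elements in which $R$ is, at each moment, one of the three equivalence relations with two classes of size two. Any element of such a world is mapped to any element of any other by an isomorphism. By induction, a monodic formula with at most one free variable has the same truth value for all these structures, moments and elements. Our sentence is false if $R$ is rigid, and true if $R$ cycles through the three relations.

## 3 Normal Form

We use the Divided Separated Normal Form of [4], but allow recurrences in its universal and initial parts.

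**Definition 4 (R-Problem).** An *r-problem* is a quadruple $\mathsf P=\langle\mathcal U,\mathcal I,\mathcal S,\mathcal E\rangle$ of finite sets, where

1. the universal part $\mathcal U$ and the initial part $\mathcal I$ consist of constant-free sentences whose only temporal operators are recurrences;
2. $\mathcal S$ consists of *step clauses* $L(x)\Rightarrow\bigcirc M(x)$ with distinct left-hand sides; and
3. $\mathcal E$ consists of *eventualities* $\Diamond L(x)$.

Here $L(x),M(x)$ are unary literals. The problem stands for $\mathcal I\land\Box\mathcal U\land\Box\forall x\mathcal S\land\Box\forall x\mathcal E$. It is *monodic* if $\mathcal U$ and $\mathcal I$ are first-order.

**Theorem 1 (Transformation).** An r-monodic sentence $\phi$ can be transformed in polynomial time into an equisatisfiable r-problem, which is monodic if $\phi$ is. If $\phi$ has no constants, its models are exactly the reducts of the models of this problem.

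*Proof.* For each constant $c$, take a new predicate $K_c$, conjoin $\exists x\Box K_c(x)$, and replace each literal $L(c)$ containing $c$ by $\forall y(K_c(y)\Rightarrow L(y))$, where $y$ does not occur in that literal. A model of $\phi$ satisfies the result with $K_c=\{c\}$. Conversely, interpret $c$ by a witness for $\exists x\Box K_c(x)$. Each replacement then implies the literal it replaces, so $\phi$ holds by monotonicity.

Next apply the usual renaming. Repeatedly take an innermost subformula headed by $\bigcirc$, $\mathsf U$ or $\mathsf W$, and new unary predicates $P,Z$. Replace the subformula by $P(x)$ if $x$ is its free variable, and by $\forall xP(x)$ if it is closed.

- For $\bigcirc\psi$, add $P(x)\Rightarrow\bigcirc Z(x)$ to $\mathcal S$ and $\forall x(Z(x)\Rightarrow\psi)$ to $\mathcal U$.
- For $\psi\,\mathsf W\,\chi$, add $Z(x)\Rightarrow\bigcirc P(x)$ to $\mathcal S$ and $\forall x(P(x)\Rightarrow\chi\lor(\psi\land Z(x)))$ to $\mathcal U$.
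- For $\psi\,\mathsf U\,\chi$, do the same as for $\mathsf W$ and add $\Diamond\neg Z(x)$ to $\mathcal E$.

The added clauses force $P(x)$ to imply the renamed subformula. They are satisfied if $P$ is interpreted as that subformula, and $Z$ as $\psi$ in the first case and as $P(x)\land\neg\chi$ in the others. The sentence left at the end forms $\mathcal I$. ∎

A recurrence applied to unary atoms in one variable can be defined monodically.

**Lemma 1.** Given a recurrence $C$, one can compute in polynomial time a monodic problem, using one variable and predicates of arity at most one, whose models have as their reducts exactly the models of
$$\Box\forall x\,\big(Z(x)\Rightarrow C(Y_1(x),\dots,Y_m(x))\big).\tag{1}$$

*Proof.* If $C$ is written as $\Box\Diamond\theta$, then (1) can be read as a monodic sentence and Theorem 1 applies. Otherwise let $C=\mathrm{Rec}(d,K)$, where the automaton for $K$ has initial state $q_0$, final states $F\not\ni q_0$ and transitions $\delta$.

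Add propositions $e_0,\dots,e_{d-1}$ and a propositional formula making $e_r$ true exactly at the moments congruent to $r$ modulo $d$. For each $r$ add unary predicates $Q^r_q$, one per state, and require them always to be pairwise disjoint. Put
$$\mathit{move}^r(x)=\bigvee_{(q,\sigma,q')\in\delta}\Big(Q^r_q(x)\land\bigwedge_{j\in\sigma}Y_j(x)\land\bigcirc Q^r_{q'}(x)\Big),$$
and replace the recurrence in (1) by
$$\bigvee_{r<d}\Big(e_r\land\Box\Diamond\Big(e_r\land Q^r_{q_0}(x)\land\big(\mathit{move}^r(x)\;\mathsf U\bigvee_{q\in F}Q^r_q(x)\big)\Big)\Big).$$
This formula implies the recurrence. Conversely, whenever the trace of an element has matches starting at infinitely many moments congruent to $r$, select infinitely many that are disjoint and non-adjacent, and record accepting runs for them in the predicates $Q^r_q$. The two formulae are then equivalent. Now apply Theorem 1. ∎

## 4 Temporal Resolution

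### Inference Rules

We recall the calculus of [4]. Our problems have no constants and no ground temporal clauses, so its ground rules and constant flooding are not needed.

From step clauses $L_i(x)\Rightarrow\bigcirc M_i(x)$ one forms the *derived* clauses
$$\forall x\bigvee_i L_i(x)\Rightarrow\bigcirc\forall x\bigvee_i M_i(x),\qquad \exists x\bigwedge_i L_i(x)\Rightarrow\bigcirc\exists x\bigwedge_i M_i(x).$$
Clauses are *merged* by conjoining their left-hand sides and conjoining their right-hand sides under $\bigcirc$. Merging derived clauses gives a *merged derived* clause $\mathcal A\Rightarrow\bigcirc\mathcal B$. Merging derived and original clauses gives a *full merged* clause $\mathcal A(x)\Rightarrow\bigcirc\mathcal B(x)$. The rules extend the current universal part $\mathcal U$ of a monodic problem.

- *Step resolution.* If $\mathcal A\Rightarrow\bigcirc\mathcal B$ is a merged derived clause and $\mathcal U\land\mathcal B$ is unsatisfiable, add $\neg\mathcal A$.
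- *Eventuality resolution.* Let $\Diamond L(x)\in\mathcal E$, and let $\mathcal A_i(x)\Rightarrow\bigcirc\mathcal B_i(x)$ be full merged clauses such that $\mathcal U\models\forall x(\mathcal B_i(x)\Rightarrow\neg L(x)\land\bigvee_j\mathcal A_j(x))$ for every $i$. Add $\forall x\bigwedge_i\neg\mathcal A_i(x)$.
- *Termination.* Stop if $\mathcal U\land\mathcal I$ is unsatisfiable, or if $\mathcal U\models\forall x\neg L(x)$ for some $\Diamond L(x)\in\mathcal E$.

A *refutation* is a finite derivation ending with the termination rule. All side conditions are first-order entailments, so the refutable problems are recursively enumerable.

**Theorem 2 (Degtyarev, Fisher and Konev [4]).** A monodic problem is unsatisfiable if, and only if, it has a refutation.

### Anchoring

To deal with recurrences, we divide the domain into finitely many rigid classes. Each class has a *hub*, with which all its members agree infinitely often on the predicates of $\mathcal S\cup\mathcal E$. A recurrence is not required of the tuple $\bar x$ itself, but of an *anchor* tuple drawn from the same classes. An anchor tuple is named by a binary *address*. A single element can carry this address, so a recurrence on anchors needs only one free variable.

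Let $\mathsf P=\langle\mathcal U,\mathcal I,\mathcal S,\mathcal E\rangle$ be an r-problem containing recurrences, and let $P_1,\dots,P_n$ be the predicates of $\mathcal S\cup\mathcal E$. The letter $\rho$ ranges over all occurrences, including nested ones, of subformulae $C(\psi_1,\dots,\psi_m)$ with $C$ a recurrence. We write $\bar x=x_1,\dots,x_r$ for the free variables of $\rho$. Let $k$ be the largest such $r$, let $d_{\max}$ be the largest period, and put
$$\ell=nk+k^2+\lceil\log_2 d_{\max}\rceil .$$

Take a new binary predicate $D$ ("distinct") and new unary predicates $G_1,\dots,G_n$ (class bits), $B_1,\dots,B_\ell$ (address bits), $H$ (hubs) and $J$. For each $\rho$ take new unary predicates $W^\rho_1,\dots,W^\rho_r$, $Y^\rho_1,\dots,Y^\rho_m$ and $Z^\rho$. Abbreviate
$$x\approx y:=\bigwedge_i(P_i(x)\equiv P_i(y)),\qquad x\sim y:=\bigwedge_i(G_i(x)\equiv G_i(y)),$$
$$A^\rho_i(z,y):=W^\rho_i(y)\land\bigwedge_j(B_j(z)\equiv B_j(y)).$$
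The last formula says that $y$ is an $i$-th anchor at the address of $z$. For a subformula $\psi$ of $\mathcal U\cup\mathcal I$, let $\psi^*$ be the first-order formula obtained by replacing each outermost $\rho$ in $\psi$ by
$$\rho^*:=\exists z\Big(Z^\rho(z)\land\bigwedge_{i}\exists y\big(A^\rho_i(z,y)\land y\sim x_i\big)\land\bigwedge_{i<j}\big(D(x_i,x_j)\lor\forall y(A^\rho_i(z,y)\equiv A^\rho_j(z,y))\big)\Big),$$
where $y,z$ are new variables.

**Definition 5 (Anchored Form).** The *anchored form* $\mathsf P^a$ is $\langle\mathcal U^*,\mathcal I^*,\mathcal S,\mathcal E\rangle$ extended with the following.

- **(A1)** The step clauses $X(x)\Rightarrow\bigcirc X(x)$ and $\neg X(x)\Rightarrow\bigcirc\neg X(x)$, for each $X$ among $G_i,B_j,H,W^\rho_i$.
- **(A2)** The eventuality $\Diamond J(x)$ and, in the universal part,
$$\forall x\,\neg D(x,x),\qquad\forall x\exists y\,(H(y)\land x\sim y),\qquad\forall x\forall y\,(J(x)\land H(y)\land x\sim y\Rightarrow x\approx y).$$
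- **(A3)** In the universal part, for each $\rho=C(\psi_1,\dots,\psi_m)$ and each $j$,
$$\forall\bar x\,\Big(\exists z\big(Y^\rho_j(z)\land\bigwedge_iA^\rho_i(z,x_i)\big)\Rightarrow\psi_j^*\Big).$$
- **(A4)** For each $\rho$, the problem given by Lemma 1 for $C$, $Z^\rho$ and $Y^\rho_1,\dots,Y^\rho_m$, with new auxiliary predicates.

If $\mathsf P$ contains no recurrences, we put $\mathsf P^a=\mathsf P$.

**Note 1.** Consider $\forall x\forall y(E(x,y)\Rightarrow\Box\Diamond(P(x)\equiv\neg P(y)))$. If $P$ is otherwise unconstrained, $E$ may initially contain a triangle, but not a loop. This is why $\rho^*$ gives equal arguments equal anchors. If $P$ is rigid, triangles are excluded too. This is why anchors must come from the right classes.

Our main theorem, proved in the next section, contains Theorem 2 as the case without recurrences.

**Theorem 3 (Soundness and Completeness with Recurrences).** For every r-problem $\mathsf P$, the anchored form $\mathsf P^a$ is a monodic problem computable in polynomial time, and $\mathsf P$ is unsatisfiable if, and only if, $\mathsf P^a$ has a refutation.

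Together with Theorem 1, this gives a sound and complete refutation procedure for all r-monodic sentences.

## 5 Completeness of Temporal Resolution

We show that $\mathsf P$ and $\mathsf P^a$ are equisatisfiable. The main difficulty is that a model of $\mathsf P^a$ guarantees the recurrences only for anchors. We construct a new model whose elements take turns in playing the roles of the anchors, changing roles by way of the hubs.

The *colour* of an element at a moment is the set of those $P_1,\dots,P_n$ that it satisfies. Two elements *meet* if they have the same colour at infinitely many moments. The *pullback* of a first-order structure along a surjection $h$ onto its domain is the structure in which $R(\bar u)$ holds exactly when $R(h\bar u)$ holds in the original.

**Lemma 2.** If $\mathsf P$ has a model, then $\mathsf P^a$ has a model in which each set $\{y\mid A_i^\rho(z,y)\}$ has at most one element.

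*Proof.* Let $\mathfrak M$ be a model of $\mathsf P$ with domain $\Delta$.

*Hubs.* Finitely many elements, no two of which meet, have pairwise different colours at all sufficiently late moments. So a set of pairwise non-meeting elements has at most $2^n$ members. Fix a maximal such set and call its members hubs. By maximality, every $a\in\Delta$ meets some hub $g(a)$. If $a$ is a hub, then necessarily $g(a)=a$. Give the hubs distinct $n$-bit names.

*Anchors.* Fix $\rho$, with period $d$ and $r$ free variables. The *kind* of $(t,\bar a)\in\mathbb N\times\Delta^r$ consists of
$$t\bmod d,\qquad (g(a_1),\dots,g(a_r)),\qquad\{(i,j)\mid a_i=a_j\}.$$
There are at most $2^\ell$ kinds, and we identify them with distinct strings in $\{0,1\}^\ell$. A string $s$ is *realised* for $\rho$ if it is the kind of some $(t,\bar b)$ with $\mathfrak M_t\models\rho(\bar b)$. In that case fix one such tuple $\bar b^{\rho,s}$.

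*The structure.* Define $\mathfrak N$ on $\Delta\times\{0,1\}^\ell$ by pulling back each world along the projection $\pi$ to $\Delta$, and interpreting the new predicates as follows. Let $D(u,v)$ hold when $\pi u\ne\pi v$. On an element $(a,s)$ at a moment $t$:

- the $G_i$ spell the name of $g(a)$, and the $B_j$ spell $s$;
- $H$ holds when $a$ is a hub, and $J$ holds when $a$ and $g(a)$ have the same colour at $t$;
- if $s$ is realised for $\rho$, then $W^\rho_i$ holds when $a=b^{\rho,s}_i$, $Y^\rho_j$ holds when $\mathfrak M_t\models\psi_j(\bar b^{\rho,s})$, and $Z^\rho$ holds when $\mathfrak M_t\models\rho(\bar b^{\rho,s})$;
- if $s$ is not realised for $\rho$, then $W^\rho_i,Y^\rho_j,Z^\rho$ are false.

Then $\mathcal S$, $\mathcal E$, (A1) and (A2) hold. So do the instances of (1), and hence (A4) holds for a suitable interpretation of its auxiliary predicates. If $z$ has address $s$, the set $\{y\mid A^\rho_i(z,y)\}$ is $\{(b_i^{\rho,s},s)\}$ when $s$ is realised, and is empty otherwise.

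We claim that, for every subformula $\psi$ of $\mathcal U\cup\mathcal I$,
$$\mathfrak M_t\models\psi(\pi\bar u)\quad\text{implies}\quad\mathfrak N_t\models\psi^*(\bar u).\tag{2}$$
The induction steps for literals, $\land$, $\lor$ and quantifiers follow from the definition of a pullback and the surjectivity of $\pi$.

Suppose that $\mathfrak M_t\models\rho(\pi\bar u)$. The kind $s$ of $(t,\pi\bar u)$ is realised; take any $z$ with address $s$. The tuple $\bar b=\bar b^{\rho,s}$ satisfies $\rho$ at a moment congruent to $t$ modulo the period, and hence at $t$. Thus $Z^\rho(z)$ holds at $t$. Since $g(b_i)=g(\pi u_i)$, we have $(b_i,s)\sim u_i$. If $D(u_i,u_j)$ fails, then $\pi u_i=\pi u_j$, so $b_i=b_j$ and the $i$-th and $j$-th anchor sets coincide. Hence $z$ witnesses $\rho^*(\bar u)$, which proves (2).

By (2), $\mathcal I^*$ holds initially and $\mathcal U^*$ holds always. Finally, if the antecedent of (A3) holds of $\bar u$ at $t$, then $\pi\bar u=\bar b^{\rho,s}$ for a realised $s$ with $\mathfrak M_t\models\psi_j(\bar b^{\rho,s})$. So (2) gives (A3). ∎

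For the converse, let $\mathfrak M$ be a model of $\mathsf P^a$. We may assume that its domain $\Delta$ is countable: apply the Löwenheim–Skolem theorem to the structure having one relation for each predicate and each moment, and note that step clauses and eventualities hold element by element. By (A1), $\sim$ and the $A^\rho_i$ are rigid. By (A1) and (A2), each $\sim$-class contains an element that every member of the class meets. Fix one in each class as its hub.

**Definition 6 (Placement; Task).** Let $\Delta'=\Delta\times\{0,\dots,k\}$ and $\mathit{home}(a,i)=a$. A *placement* is a map $f:\Delta'\to\Delta$ such that $f(u)\sim\mathit{home}(u)$ for all $u$, and $f(u)\neq\mathit{home}(u)$ for at most $k$ elements $u$. A *task* is a set of finite intervals of $\mathbb N$ whose left endpoints are unbounded.

There are countably many placements. Each is surjective, because at least one of the $k+1$ copies of any element is at home.

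**Lemma 3 (Scheduling).** For every countable family of tasks there are placements $h_0,h_1,\dots$ such that

- **(a)** for all $t$ and $u$, the elements $h_t(u)$ and $h_{t+1}(u)$ have the same colour at moment $t+1$;
- **(b)** for every placement $f$, each task in the family contains arbitrarily late intervals throughout which $h_t=f$.

*Proof.* We may assume that the family is non-empty. List the pairs consisting of a placement and a task so that each pair appears infinitely often. Start with $h_0=\mathit{home}$ and treat the pairs in turn, beginning and ending each stage at $\mathit{home}$. Values of $h_t$ are kept from one moment to the next except as described below.

To treat $(f,\mathcal T)$, move the elements $u$ with $f(u)\ne\mathit{home}(u)$ one after another. Let $c$ be the hub of the class containing $\mathit{home}(u)$ and $f(u)$. Wait for a new moment $t$ at which $\mathit{home}(u)$ and $c$ have the same colour, and set $h_t(u)=c$. Then wait for a later moment $t'$ at which $c$ and $f(u)$ have the same colour, and set $h_{t'}(u)=f(u)$. Both waits are finite, since both elements meet $c$.

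Once $f$ has been reached, keep it until a whole interval of $\mathcal T$ has passed. Then return the moved elements home through their hubs in the same way. At most $k$ elements are away from home during the stage, and none leaves its class, so every $h_t$ is a placement. Properties (a) and (b) hold by construction. ∎

**Lemma 4 (Existence of a Model).** If $\mathsf P^a$ has a model, then so does $\mathsf P$.

*Proof.* With $\mathfrak M$ as above, apply Lemma 3 to the following countably many tasks.

1. For $\Diamond L(x)\in\mathcal E$ and $a\in\Delta$: the intervals $[s,s]$ with $\mathfrak M_s\models L(a)$.
2. For each $\rho=C(\psi_1,\dots,\psi_m)$ with $C=\mathrm{Rec}(d,K)$, and all $\bar b,t$ such that
$$\mathfrak M_t\models C(\psi_1^*(\bar b),\dots,\psi_m^*(\bar b)):\tag{3}$$
the intervals that start at a moment congruent to $t$ modulo $d$ and on which the trace of $\psi_1^*(\bar b),\dots,\psi_m^*(\bar b)$ dominates a word of $K$.

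Let $\mathfrak M'_t$ be the pullback of $\mathfrak M_t$ along $h_t$. We show that $\mathfrak M'$ is a model of $\mathsf P$.

Let $L(x)\Rightarrow\bigcirc M(x)$ be in $\mathcal S$ and suppose $\mathfrak M'_t\models L(u)$. Then $\mathfrak M_t\models L(h_tu)$, so $\mathfrak M_{t+1}\models M(h_tu)$. By (a), $\mathfrak M_{t+1}\models M(h_{t+1}u)$, that is, $\mathfrak M'_{t+1}\models M(u)$. The eventualities follow from (b), applied to $f=\mathit{home}$ and the tasks of the first sort.

For $\mathcal U$ and $\mathcal I$ it suffices to prove, by induction on their subformulae $\psi$, that for all $t$ and $\bar u$,
$$\mathfrak M_t\models\psi^*(h_t\bar u)\quad\text{implies}\quad\mathfrak M'_t\models\psi(\bar u).\tag{4}$$
Literals, $\land$, $\lor$ and quantifiers are immediate, since $h_t$ is surjective.

Let $\rho=C(\psi_1,\dots,\psi_m)$, and suppose that $\mathfrak M_t\models\rho^*(h_t\bar u)$, with $e$ as the witness for $z$. The sets
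$$X_i=\{b\in\Delta\mid A^\rho_i(e,b)\text{ and }b\sim h_t(u_i)\}$$
are non-empty. If $u_i=u_j$, then $D(h_tu_i,h_tu_j)$ fails by (A2), so $X_i=X_j$. We can therefore choose $b_i\in X_i$ with $b_i=b_j$ whenever $u_i=u_j$. The map $f$ that sends each $u_i$ to $b_i$, and every other element home, is well defined and is a placement.

Since $Z^\rho(e)$ holds at $t$, (A4) gives $\mathfrak M_t\models C(Y^\rho_1(e),\dots,Y^\rho_m(e))$. By (A3) and the rigidity of the $A^\rho_i$, the formula $Y^\rho_j(e)$ implies $\psi_j^*(\bar b)$ at every moment. Monotonicity of $C$ gives (3), so $\rho,\bar b,t$ determine a task of the second sort.

By (b), this task has arbitrarily late intervals throughout which $h_s=f$, and thus $h_s\bar u=\bar b$. On each of them, the induction hypothesis shows that the trace of the $\psi_j(\bar u)$ in $\mathfrak M'$ dominates the trace of the $\psi_j^*(\bar b)$ in $\mathfrak M$. Each is therefore a match, starting at a moment congruent to $t$ modulo the period. Hence $\mathfrak M'_t\models\rho(\bar u)$, which proves (4). ∎

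*Proof of Theorem 3.* The universal and initial parts of $\mathsf P^a$ are first-order, and the new step clauses have distinct new left-hand sides. Each $\rho^*$ has polynomial size and does not contain the arguments of $\rho$. Each argument is translated once, in (A3), and (A4) is polynomial by Lemma 1. By Lemmas 2 and 4, $\mathsf P$ is unsatisfiable exactly when $\mathsf P^a$ is. Now apply Theorem 2. ∎

**Note 2.** Copying elements in the absence of equality, and building domains from runs, are techniques of [11, 4]. The division into classes was suggested by Blackwell's decomposition of finite non-homogeneous Markov chains [2]. The scheduling reflects the game view of fairness of Völzer and Varacca [16], in which a fairness property can be enforced by taking control for finite periods infinitely often.

## 6 Limits to Extending the Monodic Fragment

**Definition 7 (Admissible Connective).** A connective is *admissible* if it is a finite union of finite intersections of recurrences and languages of the form $\{w\mid j\in w_0\}$.

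An admissible connective is thus an abbreviation built from its arguments and recurrences by $\land$ and $\lor$.

**Theorem 4 (Dichotomy).** Let $\mathcal C$ be a finite set of monotone ω-regular connectives.

1. If all members of $\mathcal C$ are admissible, then every sentence of $\mathrm{Mon}[\mathcal C]$ is effectively equivalent to an r-monodic sentence, and temporal resolution is sound and complete for $\mathrm{Mon}[\mathcal C]$.
2. Otherwise, satisfiability for $\mathrm{Mon}[\mathcal C]$ is $\Sigma^1_1$-complete, so no effective refutation calculus is sound and complete for it. Hardness holds for three-variable sentences in which members of $\mathcal C$ are applied only to quantifier-free formulae in two variables.

**Example 3.** In a word belonging to an admissible connective, we can empty the letter at position $1$ and infinitely many later letters without leaving the connective. It suffices to keep position $0$ and a sparse sequence of matches for each relevant recurrence. Hence none of $\bigcirc$, $\Diamond$, $\Box$, $\mathsf U$, $\mathsf W$, $\Diamond\Box$ is admissible, and neither is the strong fairness connective $\Diamond\Box p\lor\Box\Diamond q$.

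To prove the theorem, we show that every inadmissible connective can carry a binary relation from one moment to a later one. We begin with connectives that ignore finite changes. Write $0$ for the empty letter. For $X\subseteq\mathbb N$, let $w|X$ be $w$ with all letters outside $X$ replaced by $0$, and let $\overline X=\mathbb N\setminus X$.

**Lemma 5.** Let $T$ be a connective that is invariant under changing finitely many letters and is not a recurrence. Then there are $N\ge1$ and a word $w\in T$ of period $N$ such that

- **(i)** deleting the first $N$ letters of a word does not affect its membership in $T$;
- **(ii)** there is no $X\subseteq\mathbb N$ with both $w|X\in T$ and $w|\overline X\in T$.

*Proof.* By Büchi's congruence construction [3], there is a morphism $\mu$ from $\Sigma_m^+$ to a finite semigroup such that, for non-empty words $u_i$, membership of $u_0u_1\cdots$ in $T$ depends only on the sequence $\mu(u_0),\mu(u_1),\dots$. Choose $d\geq 1$ with $\mu(0^d)$ idempotent.

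*Prefixes of length divisible by $d$ do not matter.* Let $u$ be such a prefix and $w'$ an infinite word, and let $w''$ be $w'$ without its first $d$ letters. Then $w'$ is a finite modification of $0^dw''$, and $uw'$ is a finite modification of $0^{|u|+d}w''$. As $\mu(0^d)=\mu(0^{|u|+d})$, we get $w'\in T$ if and only if $uw'\in T$.

Let $K$ consist of the non-empty words $v$ such that $d$ divides $|v|$, $\mu(v)$ is idempotent and $v^\omega\in T$. The last condition depends only on $\mu(v)$, so $K$ is regular. By Ramsey's theorem, every word of $T$ can be cut at multiples of $d$ as $uv_1v_2\cdots$, with all $\mu(v_i)$ equal to one idempotent. Then $v_1v_2\cdots\in T$, so every $v_i$ is in $K$. Hence $T\subseteq\mathrm{Rec}(d,K)$.

Every word of $\mathrm{Rec}(d,K)$ dominates a word
$$0^{i_0d}\,v_1\,0^{i_1d}\,v_2\,0^{i_2d}\cdots$$
with all $i_j\ge1$, all $v_j\in K$ and all $\mu(v_j)$ equal. The displayed word is in $T$ exactly when $(v_10^d)^\omega$ is. Since $T$ is monotone and $T\ne\mathrm{Rec}(d,K)$, there must be some $v\in K$ with $(v0^d)^\omega\notin T$.

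Call $X\subseteq\mathbb N$ *large* if $v^\omega|X\in T$. Thus $\mathbb N$ is large. Cut $\mathbb N$ into consecutive blocks of length $|v|$. If $X$ misses infinitely many blocks, then
$$v^\omega|X\le v^{i_1}0^{|v|}v^{i_2}0^{|v|}\cdots$$
for some $i_j\ge1$. By idempotence, the right-hand side is outside $T$, as $(v0^d)^\omega$ is. So every large set intersects all but finitely many blocks. It follows that there is a maximum number $q$ of pairwise disjoint large sets, with $1\le q\le|v|$.

The $q$-tuples of pairwise disjoint large sets, coded as words over $\{0,1\}^q$, form a non-empty ω-regular language. It contains an ultimately periodic tuple $(X_1,\dots,X_q)$. Finite changes preserve largeness, so by extending the periodic part backwards we may take this tuple to be periodic, with a period $N$ divisible by $|v|$.

Put $w=v^\omega|X_1$. Then $w\in T$ has period $N$, and (i) holds because $d$ divides $N$. If (ii) failed for $X$, then $X_1\cap X$, $X_1\setminus X$, $X_2,\dots,X_q$ would be $q+1$ pairwise disjoint large sets. ∎

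A *clock* of size $p$ is the monodic sentence saying that unary predicates $Q_0,\dots,Q_{2p-1}$ are always pairwise disjoint and that, always and for all $x$,
$$Q_i(x)\Rightarrow\bigcirc Q_{i+1}(x)\quad(i<2p-1),\qquad Q_{2p-1}(x)\Rightarrow\bigcirc Q_p(x).$$
A model of the clock is *standard* if each element satisfies $Q_0$ at some moment, its *start*, and satisfies no $Q_i$ earlier.

**Lemma 6 (Transfer).** Let $C$ be an inadmissible connective. There are $N\ge1$, a clock and, for each binary predicate $R$, a sentence $\mathit{Tr}(R)\in\mathrm{Mon}[\{C\}]$ with the following properties.

1. In a model of the clock and $\mathit{Tr}(R)$, if $Q_0(a)$ and $R(a,b)$ hold at $t$, then $R(a,b)$ holds at $t+N$.
2. $\mathit{Tr}(R)$ is true in every standard model of the clock in which $R$ is rigid.

*Proof.* In each of the two cases below we choose $N$ and finitely many ultimately periodic words. Take a clock of size $p>N$ such that each chosen word $u$ satisfies $u_{i+p}=u_i$ for $i\ge p$. Put
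$$\alpha^u_j(x)=\bigvee\{Q_i(x)\mid i<2p,\ j\in u_i\}.$$
If $Q_0(a)$ holds at $t$, then the trace of $\alpha^u_1(a),\dots,\alpha^u_m(a)$ from $t$ is $u$. Let $C[u,u']$ be $C$ applied to the formulae
$$(R(x,y)\land\alpha^u_j(x))\lor(\neg R(x,y)\land\alpha^{u'}_j(x)),\qquad j=1,\dots,m.$$
For the pair $(a,b)$, the letter they produce at $t+i$ is $u_i$ if $R(a,b)$ holds at that moment, and $u'_i$ otherwise.

*Case 1: some $w\in C$ and $w'\notin C$ differ at just one position $N\ge1$.* Fix their prefixes of length $N+1$. The common tails that put the first word inside $C$ and the second outside form a non-empty ω-regular language. So we may take $w,w'$ ultimately periodic. Let
$$\mathit{Tr}(R)=\Box\forall x\forall y\,(Q_0(x)\land R(x,y)\Rightarrow C[w,w']).$$
If $Q_0(a)$ holds at $t$, the trace tested for $(a,b)$ is $w$ if $R(a,b)$ holds at $t+N$, and $w'$ otherwise. Both properties follow.

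*Case 2: there are no such words.* For a letter $\sigma$, let $C_\sigma=\{w\mid\sigma w_1w_2\cdots\in C\}$. This connective is invariant under finite changes. By monotonicity,
$$C=\bigcup_\sigma\big(\{w\mid\sigma\subseteq w_0\}\cap C_\sigma\big).$$
As $C$ is inadmissible, some $C_\sigma$ is not a recurrence. Take $N$ and $w$ from Lemma 5 for $T=C_\sigma$. Write $u^{[i]}$ for $u$ with its $i$-th letter replaced by $\sigma$, and $\mathbf 0$ for $0^\omega$. Let $\mathit{Tr}(R)$ be the conjunction of
$$\Box\forall x\forall y\,\big(Q_0(x)\land R(x,y)\Rightarrow C[w^{[0]},\mathbf 0^{[0]}]\big),$$
$$\Box\forall x\forall y\,\big(Q_N(x)\land\neg R(x,y)\Rightarrow C[\mathbf 0^{[N]},w^{[N]}]\big).$$

Suppose that $Q_0(a)$ and $R(a,b)$ hold at $t$, but $R(a,b)$ fails at $t+N$. Let $X=\{i\mid R(a,b)\text{ holds at }t+i\}$. The first conjunct, at $t$, gives $w|X\in C_\sigma$. The second, at $t+N$, shows that $w|\overline X$ without its first $N$ letters is in $C_\sigma$. By (i), $w|\overline X\in C_\sigma$, contradicting (ii). This proves property 1.

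In a standard model, $Q_0$ holds of an element only at its start, and $Q_N$ only $N$ moments later. If $R$ is rigid, every trace that is tested is $\sigma w_1w_2\cdots$, since $w$ has period $N$. This word is in $C$, which proves property 2. ∎

*Proof of Theorem 4.* Part 1 follows by expanding the abbreviations and applying Theorems 1 and 3.

For part 2, note first that a satisfiable sentence has a countable model: restrict any model to a countable set that contains the constants and is closed under witnesses for existential subformulae at all moments. Satisfiability is therefore in $\Sigma^1_1$.

For hardness we use Harel's recurring tiling problem, which is $\Sigma^1_1$-complete [9]. An instance is a finite set of tiles, two binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on it, and a tile $\tau_0$. It asks for a map $F$ from $\mathbb N^2$ to tiles such that $(F(i,j),F(i+1,j))\in\mathit{Hor}$ and $(F(i,j),F(i,j+1))\in\mathit{Ver}$ for all $i,j$, and $F(0,j)=\tau_0$ for infinitely many $j$.

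Apply Lemma 6 to an inadmissible $C\in\mathcal C$. Take binary predicates $R,S$ and a unary predicate $T_\tau$ for each tile. Let $\Phi$ be the conjunction of the clock, $\mathit{Tr}(R)$, $\mathit{Tr}(S)$, the statement that every element always satisfies exactly one $T_\tau$, and
$$\Box\forall y\forall z\,\big(S(y,z)\Rightarrow\exists x(Q_0(x)\land R(x,y)\land S(x,z))\big),\tag{5}$$
$$\Box\forall x\forall y\forall z\,\big(R(x,y)\land S(x,z)\Rightarrow S(y,z)\big),\tag{6}$$
$$\Box\forall y\forall z\,\Big(S(y,z)\Rightarrow\bigvee_{(\tau,\tau')\in\mathit{Hor}}(T_\tau(y)\land T_{\tau'}(z))\Big),\tag{7}$$
$$\Box\forall y\bigvee_{(\tau,\tau')\in\mathit{Ver}}\big(T_\tau(y)\land\bigcirc^NT_{\tau'}(y)\big),\tag{8}$$
$$\Box\forall y\exists z\,S(y,z)\ \land\ \exists y\,\Box\Diamond T_{\tau_0}(y).\tag{9}$$

Consider a model of $\Phi$. By (5), Lemma 6 and (6), any pair in $S$ at $t$ is in $S$ at $t+N$. By (9), there are $a_0$ and $r<N$ such that $T_{\tau_0}(a_0)$ holds at $r+jN$ for infinitely many $j$. Again by (9), there are $a_1,a_2,\dots$ with $S(a_i,a_{i+1})$ at $r$, and hence at every $r+jN$. Let $F(i,j)$ be the tile of $a_i$ at $r+jN$. By (7) and (8), $F$ is a solution.

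Conversely, let $F$ be a solution. On the domain $\mathbb N^2$, take the standard model of the clock in which $(i,s)$ starts at $s$. At all moments, let $R((i,s),(i',s'))$ mean $i'=i$, and let $S((i,s),(i',s'))$ mean $i'=i+1$. Give $(i,s)$ the tile $F(i,\lfloor t/N\rfloor)$ at moment $t$. Lemma 6 gives $\mathit{Tr}(R)$ and $\mathit{Tr}(S)$. In (5), for $y=(i,s)$ at moment $t$, take $x=(i,t)$. The remaining conjuncts hold directly. ∎

## 7 Decidable Classes

A sentence is *monadic* if its predicates have arity at most one. It is *two-variable* if it uses two variables and predicates of arity at most two. It is *guarded* if its quantifiers have the forms $\forall\bar y(\alpha\Rightarrow\psi)$ and $\exists\bar y(\alpha\land\psi)$, where the atom $\alpha$ contains $\bar y$ and all free variables of $\psi$.

The monodic parts of these classes are decidable [11], and the first two are EXPSPACE-complete [10]. Anchoring introduces a binary predicate, extra variables and unguarded quantifiers, so these results do not apply directly to $\mathsf P^a$.

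**Theorem 5 (Decidability with Recurrences).** Satisfiability is EXPSPACE-complete for monadic r-monodic sentences and for two-variable r-monodic sentences. It is decidable for constant-free guarded r-monodic sentences.

We use the quasimodel method of [11, 10] in the following form. Let $\mathsf Q=\langle\mathcal U,\mathcal I,\mathcal S,\mathcal E\rangle$ be a monodic problem. Let $\mathcal K$ be a class of first-order structures such that $\mathsf Q$, if satisfiable, has a model with all worlds in $\mathcal K$. A *type* is a valuation of all unary predicates of $\mathsf Q$. A set of types is *feasible* (*initially feasible*) if it is exactly the set realised in some model of $\mathcal U$ (of $\mathcal U\land\mathcal I$) belonging to $\mathcal K$.

**Lemma 7.** Given tests for feasibility and initial feasibility, satisfiability of $\mathsf Q$ can be decided using exponential additional space.

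*Proof.* Call a pair of types *suitable* if it respects all step clauses. A *run* through sets $\Gamma_0,\Gamma_1,\dots$ is a sequence of types $\gamma_t\in\Gamma_t$ in which consecutive pairs are suitable and every eventuality literal holds infinitely often.

The problem is satisfiable exactly when there are feasible sets $\Gamma_t$, with $\Gamma_0$ initially feasible, such that for every $t$ and $\gamma\in\Gamma_t$ some run has value $\gamma$ at $t$. Necessity follows from the choice of $\mathcal K$. For sufficiency, choose countably many runs covering all these pairs, and take countably infinitely many copies of each as the domain. For each $t$, take a countable model of $\mathcal U$ (and of $\mathcal I$, if $t=0$) realising exactly $\Gamma_t$. Pull it back along a surjection sending each copy of a run to an element whose type is the value of that run at $t$.

The covering condition is equivalent to the following two conditions.

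- Each type in $\Gamma_t$ has a suitable successor in $\Gamma_{t+1}$, and each type in $\Gamma_{t+1}$ has a suitable predecessor in $\Gamma_t$.
- There are checkpoints $t_0<t_1<\cdots$ such that, from each type in $\Gamma_{t_i}$, some suitable path to $\Gamma_{t_{i+1}}$ fulfils all eventualities.

Indeed, finitely many runs fulfil all eventualities within a common finite interval, and conversely such paths can be extended and concatenated into runs. A Büchi automaton can guess these data by storing $\Gamma_t$ and, for each path begun at the last checkpoint, its current type and the eventualities fulfilled so far. Its states have exponential size, so non-emptiness is decidable in exponential space. ∎

*Proof of Theorem 5.* The lower bounds follow from [10]. The transformation of Theorem 1 preserves each of the three classes, except that in the guarded case it introduces quantifiers over formulae with one free variable. In the first-order tests below these can be guarded by $x=x$. We apply Lemma 7 to the anchored form, and describe the test for a set $\Gamma$ of types. The test for initial feasibility is the same, with the initial part included.

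*Monadic sentences.* Apart from $\forall x\neg D(x,x)$, the predicate $D$ occurs only positively. So we may take for $\mathcal K$ the structures in which $D$ is inequality. The sentences to be tested are then monadic sentences with equality, of polynomial quantifier rank $q$. Keeping only $q$ elements of each type that has more preserves their truth. It suffices to search structures of exponential size.

*Two-variable sentences.* Let $\mathcal K$ contain all structures. In a structure realising exactly $\Gamma$, the truth of $\rho^*$ depends only on the types of the $x_i$ and the atoms $D(x_i,x_j)$. The truth of the antecedent of (A3) depends only on those types. Replace these formulae by quantifier-free equivalents computed from $\Gamma$.

We obtain two-variable sentences of exponential length, with polynomially many quantifiers and predicates. Their Scott normal form $\forall x\forall y\,\alpha\land\bigwedge_i\forall x\exists y\,\beta_i$, with $\alpha,\beta_i$ quantifier-free, therefore has polynomially many predicates. The requirement that exactly $\Gamma$ is realised can be added in the same form without new predicates. A satisfiable sentence of this form, of length $s$ with $p$ predicates, has a model with $O(s2^p)$ elements [8]. Again it suffices to search structures of exponential size.

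*Guarded sentences.* Let $\mathcal K$ consist of the structures in which each $W^\rho_i$ holds of at most one element with any given address. This choice is justified by Lemmas 4 and 2. Replace each $\rho^*$ by a quantifier-free formula as above. The two sentences of (A2) that mention hubs are monadic, and their truth is determined by $\Gamma$.

Whenever $\Gamma$ has a type satisfying $W^\rho_i$ with address $s$, introduce a constant $c^\rho_{i,s}$ and assert that it is the unique such element. This assertion is guarded, using equality. Each sentence (A3) is now equivalent to the conjunction of the sentences $\psi_j^*(c^\rho_{1,s},\dots,c^\rho_{r,s})$, over those $s$ for which all these constants exist and $\Gamma$ has a type satisfying $Y^\rho_j$ with address $s$. Feasibility thus reduces to satisfiability in the guarded fragment with equality and constants, which is decidable [7]. ∎

## 8 Semantics with Expanding Domains

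Over *expanding domains*, the world $\mathfrak M_t$ has its own domain $\Delta_t$, with $\Delta_t\subseteq\Delta_{t+1}$. Constants are interpreted rigidly in $\Delta_0$, and quantifiers at $t$ range over $\Delta_t$.

We use the standard reduction to constant domains [18]. For a sentence $\phi$, let $\phi^E$ be obtained by relativising all quantifiers to a new unary predicate $E$ and conjoining $\exists xE(x)$, $\Box\forall x(E(x)\Rightarrow\bigcirc E(x))$, and $E(c)$ for each constant $c$ of $\phi$.

**Theorem 6 (Expanding Domains).** An r-monodic sentence $\phi$ is unsatisfiable over expanding domains if, and only if, the anchored form of the r-problem for $\phi^E$ has a refutation. Theorems 4 and 5 also hold over expanding domains.

*Proof.* Identify $\Delta_t$ with the extension of $E$ at $t$. Our connectives refer only to the present and the future, so evaluating a formula on existing elements never involves an element before it exists. By induction, $\phi$ has a model with expanding domains exactly when $\phi^E$ has one with a constant domain.

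Relativisation adds no free variables, so it preserves every $\mathrm{Mon}[\mathcal C]$. It also preserves the classes of Theorem 5, up to the one-variable quantifiers already allowed in its proof. This gives completeness and all upper bounds.

The EXPSPACE lower bounds for the monodic classes also hold over expanding domains: already the one-variable fragment with next-time and until is EXPSPACE-hard there [19]. Finally, the reduction in Theorem 4 needs no change. The model built from a tiling has a constant domain, and the extraction of a tiling follows elements only forwards in time. ∎

## 9 Conclusions

For FOTL without equality or function symbols, temporal resolution remains complete when recurrences are exempted from monodicity, at the cost of a polynomial transformation. Up to positive Boolean combinations, no other monotone ω-regular future connective can be exempted without losing recursive enumerability. Since the anchored form is an ordinary monodic problem, existing monodic provers can be applied to it without new inference rules.

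Our classification concerns connectives used freely over the full first-order base. It does not determine which further connectives preserve decidability of the two-variable or guarded classes. The exact complexity of the guarded r-monodic class also remains open.
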